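# Optimal Load Balancing for All Popularity Profiles in Coded Storage with Many Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system must be laid out before it is known which objects will be popular. We determine how well it can then balance its access load. There are $n$ nodes and $k$ objects, the storage overhead is at most $\omega$, and each node that helps to serve a request is charged for one whole object. The demand shares $p_1,\dots,p_k$ are arbitrary and are matched to the objects uniformly at random. We assume that $1+\epsilon\le\omega\le n$, that $k\ge n^{C\log n}$ for a constant $C=C(\epsilon)$, and that the objects are long enough. Then the least expected load imbalance over all codes, linear or not, is of order

$$1+\frac{1}{\log 2\omega}\sum_i p_i\log^+(np_i),$$

with constants that depend only on $\epsilon$. If $\omega$ and this expression both tend to infinity, the leading constant is $1$. A single linear code with greedy routing attains these bounds for all profiles $p$ at once. If the matching is adversarial, $k\le 2^n$, and at most $\sqrt k$ objects are in demand, the optimal order acquires the extra term $\log(\log_n k)/\log 2\omega$. Our lower bound for random matchings holds for every $k$, but the construction does not cover $k=n$.

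## I. Introduction

Redundancy lets a storage system divert requests away from a busy node. A popular object needs many such alternatives, and the designer does not know which objects will be popular. Under replication, every object must therefore be provisioned as if it were the most popular one.

Aktaş, Behrouzi-Far, Soljanin and Whiting [1] quantified this cost. They took $k=n$ and drew the demand vector uniformly from a simplex. Their main metric is the *load imbalance* $\mathcal I$, the best achievable maximal node load divided by the average demand per node. For clustering and cyclic designs with $d=o(\log n)$ replicas, they found $\mathcal I=\Theta(\log n/d)$. They also studied XOR's of $r$ objects, which divide the redundancy by $r$. They left aside both more skewed demand and the optimization of the storage scheme. Aktaş and Soljanin [2] later treated other demand distributions under replication. The related work on service rate regions [3] mostly analyzes given codes, and batch codes [4] guarantee service for every batch of a fixed size.

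One demand pattern has been studied intensively under another name. If a single unknown object attracts all requests, then a good allocation is essentially a smooth locally decodable code, and $\mathcal I$ is its average number of queries. Katz and Trevisan [5] showed that constant overhead forces roughly $\log n$ queries. Kopparty, Meir, Ron-Zewi and Saraf [6] achieved constant overhead with $\exp(O(\sqrt{\log n\log\log n}))$ queries over small alphabets. Dikstein, Hopkins, Impagliazzo and Pitassi [7] study approximate decoding, in which a small part of the data may be lost. Nodes that hold many symbols appear in [8]–[10].

These codes are designed for one level of demand. A storage workload contains many levels at once, and its lightly requested objects must remain cheap to read. This leads to three questions.

**Q1.** For a given storage budget and popularity skew, what is the least imbalance that any code can achieve?

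**Q2.** Must the code or the routing be tuned to the skew?

**Q3.** What changes if an adversary chooses which objects are popular?

**Our contribution.** The following answers assume $1+\epsilon\le\omega\le n$ and the size conditions (3) below. It suffices to have $n^{C\log n}$ long objects. A polynomial number suffices when $\omega$ is a fixed power of $n$.

**A1.** Let the demand shares $p_i$ be matched to the objects at random, and put

$$G(p)=\sum_i p_i\log^+(np_i).$$

The optimal expected imbalance is $\Theta(1+G(p)/\log 2\omega)$. For large $\omega$ we obtain a sharp rule: a request for an object with share $p_i$ costs $\max\{1,\lceil\log_\omega np_i\rceil\}$ node accesses. The optimal imbalance is the average of this cost, up to a factor $1+o(1)$ and a change of $\omega$ to $\omega^{1\pm o(1)}$.

**A2.** No tuning is needed. One linear code attains these bounds for every profile, with probability at least $1-e^{-n}$. It suffices to send each request to a smallest listed service choice that contains no saturated node.

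**A3.** Against an adversary, the optimum is $\Theta(1+(G(p)+\log\log_nk)/\log 2\omega)$, provided that $k\le2^n$ and at most $\sqrt k$ objects are in demand. The same code attains it.

Several ingredients come from earlier work.

- The lower bound starts from the sampling argument of [5].
- Our exchange layers adapt the coded caching scheme of Maddah-Ali and Niesen [11], in the multi-access form of Muralidhar, Katyal and Rajan [12]. We store the messages that those schemes broadcast.
- Our address layers use sampling to amplify erasure tolerance, in the spirit of Alon, Edmonds and Luby [13].
- The counting in Theorem 2 and Lemma 5 is of the kind used for dispersers [14].

The main design problem is to serve all demand levels within one storage budget. A separate code for each scale would multiply the overhead by the number of scales, which grows with $n$. We nest the layers so that their costs form a convergent series.

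Sec. II sets up the model. Sec. III gives the lower bounds and Sec. IV gives the construction. Sec. V evaluates the result for common demand profiles.

## II. System Model and Performance Metrics

### A. Storage and Access Model

There are $n\ge2$ nodes, indexed by $[n]$, and $k$ objects $o_1,\dots,o_k$. Each object takes an arbitrary value in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$.

**Definition 1.** An *allocation* stores at each node $v$ a function of the objects, with values in a finite set $\mathcal Y_v$. Its *overhead* is

$$\frac{\sum_v\log|\mathcal Y_v|}{k\log|\mathcal X|}.$$

A set of nodes is a *recovery set* for $o_i$ if its contents determine $o_i$. We require $[n]$ to be a recovery set for every object.

An allocation is *balanced* if all nodes store the same amount. It is *linear* if $\mathcal X=\mathbb F^N$ for a finite field $\mathbb F$ and the stored functions are linear. In that case we call the $N$ symbols of an object its *packets*.

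The demand for an object may be split arbitrarily among its recovery sets, which need not be disjoint. As in [1], demand placed on a recovery set is charged in full to every node of that set. In a linear allocation, each such node needs to send only $N$ linear combinations of its contents, which is the length of one object. The work of computing these combinations is not charged.

### B. Offered Load Model

A *profile* is a probability vector $p=(p_1,\dots,p_k)$. A *ranking* is a permutation $\pi$ of $[k]$. Under cumulative demand $\Sigma$, object $o_{\pi(i)}$ has demand $\rho_{\pi(i)}=\Sigma p_i$.

Unless we say otherwise, $\pi$ is uniformly random and independent of the allocation. Every exchangeable demand distribution, including the one in [1], is a mixture of such models.

### C. Performance Metrics

**Definition 2.** The *load imbalance* $\mathcal I$ is the least possible maximal node load, divided by $\Sigma/n$.

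We have $1\le\mathcal I\le n$. For nodes of unit capacity, the stability probability of [1] is $\mathcal P_\Sigma=\Pr\{\mathcal I<n/\Sigma\}$. Since $\mathcal I$ does not depend on $\Sigma$, we set $\Sigma=n$. Then $\mathcal I$ is the optimal maximal load itself.

For $b>1$, define

$$\ell_b(x)=\min\{r\in\mathbb Z:\ r\ge1,\ b^r\ge x\},\qquad \Phi_b(p)=\sum_i p_i\,\ell_b(np_i).$$

The function $\Phi_b(p)$ is nonincreasing in $b$, and

$$\max\Big\{1,\frac{G(p)}{\log b}\Big\}\le\Phi_b(p)\le1+\frac{G(p)}{\log b}.\tag{1}$$

### D. Note on the Proofs and the Notation

Proofs are in the Appendix. Logarithms are natural unless a base is shown, and $\log^+x=\max\{0,\log x\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\epsilon$.

We use the Chernoff bounds [15]. If $X$ is a sum of independent indicators, $\mathbb EX\le\mu$, $0<\gamma\le1$ and $d>0$, then

$$\Pr\{X>(1+\gamma)\mu\}\le e^{-\gamma^2\mu/3},\qquad \Pr\{X\le\mathbb EX-d\}\le e^{-d^2/(2\mu)}.\tag{2}$$

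## III. Limits of Load Balancing with Arbitrary Redundancy

The results of this section apply to every allocation, over every alphabet. The first shows that, for most objects, all small recovery sets pass through a few nodes.

**Lemma 1.** Consider an allocation with overhead at most $\omega$, and let $0<\eta\le1/4$. At least $(1-2\eta)k$ objects have the following property. For every integer $h\ge1$, some set of at most $\frac12(2\omega/\eta)^h$ nodes meets every recovery set of the object that has size at most $h$.

We call these objects *rigid*. A rigid object with large demand must use large recovery sets, and these add to the total load.

**Theorem 1.** For every allocation with overhead at most $\omega$, every profile $p$, and every $\epsilon\in(0,1)$,

$$\Pr\big\{\mathcal I\ge(1-\epsilon)\,\Phi_{32\omega/\epsilon^4}(p)\big\}\ge1-\epsilon.$$

An adversary can also choose objects that share the same bottleneck nodes.

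**Theorem 2.** Let $n^8\le k\le2^n$, and let $p$ have at most $\sqrt k$ nonzero entries. For every allocation with overhead at most $\omega$, some ranking gives

$$\mathcal I\ge\tfrac13\log_{8\omega}\log_nk.$$

## IV. Load Balancing with a Universal Allocation

### A. Main Result

**Theorem 3.** For every $\epsilon\in(0,1/2]$ there is a constant $C$ with the following property. Let $1+\epsilon\le\omega\le n$, put $r_*=\log_{2\omega}(n+\log k)$, and let the objects lie in $\mathbb F^N$, where

$$k\ge n^{Cr_*},\qquad kN\ge n^{C\omega r_*},\qquad|\mathbb F|\ge kN.\tag{3}$$

Then there is one balanced linear allocation, with overhead at most $\omega$, such that for every profile $p$:

(a) $\mathcal I\le C\,\Phi_{2\omega}(p)$ with probability at least $1-e^{-n}$.

(b) If $\omega\ge C$, then $\mathcal I\le(1+\epsilon)\,\Phi_{\omega^{1-\epsilon}}(p)$ with probability at least $1-e^{-n}$.

(c) For every ranking, $\mathcal I\le C\big(\Phi_{2\omega}(p)+\log_{2\omega}\log_nk\big)$.

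**Remark 1.** The first condition in (3) holds for $k\ge n^{C'\log n}$, where $C'=C'(\epsilon)$. If $\omega=n^a$ for a fixed $a>0$, it holds for $k$ polynomial in $n$. The other two conditions can then be met by taking the objects long enough. Objects need not be cut into packets at all: $N=1$ is allowed when $k\ge n^{C'\omega\log n}$.

Let $\mathcal I^*_{\rm av}$ be the infimum of $\mathbb E\mathcal I$ over all allocations with overhead at most $\omega$. Let $\mathcal I^*_{\max}$ be the corresponding infimum of $\max_\pi\mathcal I$. In both cases the allocation may depend on $p$.

**Corollary 1.** Under the assumptions of Theorem 3, with $C$ large enough, the following hold uniformly in $p$.

1. $\mathcal I^*_{\rm av}=\Theta\big(1+G(p)/\log2\omega\big)$.
2. If $\omega\ge C$, then
$$(1-2\epsilon)\,\Phi_{\omega^{1+\epsilon}}(p)\le\mathcal I^*_{\rm av}\le(1+2\epsilon)\,\Phi_{\omega^{1-\epsilon}}(p).$$
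3. If $k\le2^n$ and $p$ has at most $\sqrt k$ nonzero entries, then
$$\mathcal I^*_{\max}=\Theta\Big(1+\frac{G(p)+\log\log_nk}{\log2\omega}\Big).$$

**Remark 2.** Let $\omega\to\infty$, however slowly, and suppose that (3) eventually holds for each fixed $\epsilon$. This is the case for sufficiently long objects when $k\ge n^{C'\log n}$ with $C'$ fixed. If also $G(p)/\log\omega\to\infty$, then part 2 and (1) give

$$\mathcal I^*_{\rm av}=(1+o(1))\,G(p)/\log\omega.$$

### B. The Storage Allocation

The allocation is assembled from copies of one erasure code. Tuples of nodes may contain repeated entries. A node that occurs several times stores several shares.

**Lemma 2.** Let $z\in[n]^s$, let $1\le\kappa\le s\le|\mathbb F|$, and let $m\ge0$ be an integer. Given a block of at most $|\mathbb F|$ packets, one can store $\lceil m/\kappa\rceil$ linear combinations at each position of $z$ with the following property. The symbols at any $\kappa$ positions, together with all but at most $m$ packets of the block, determine the whole block.

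**Parameters.** Put $\gamma=\epsilon/4$, and for $j\ge0$ put

$$\sigma_j=\sigma16^j,\qquad\kappa_j=A16^j-B8^j.$$

We use one of two designs, separated by a large constant $\omega_0=\omega_0(\epsilon)$. In Design II, $M$ and $B$ are large integers that depend only on $\epsilon$. They are fixed in the proof of Lemma 4.

| | Design I ($\omega\ge\omega_0$) | Design II ($\omega<\omega_0$) |
|---|---|---|
| $A,\ B$ | $2,\ 1$ | $MB,\ B$ |
| $\sigma$ | $\lfloor\omega/8\rfloor$ | $(M+1)B$ |
| $c$ | $1$ | $\lceil32e(M+1)\sigma\rceil$ |
| $\lambda$ | $\lfloor\gamma\sigma^{1-\gamma}/256\rfloor$ | $2^{10}$ |
| $j(r)$ | $\max\{j:\kappa_j\le1+\gamma r\}$ | $\min\{j:16^j\ge r\}$ |
| $\phi$ | $1-\gamma$ | $1/(2c)$ |
| $\tau$ | $\omega^{1-\epsilon}$ | $2$ |

Put $\nu=\lambda(1-\phi)^c$. In Design I we have $\nu\ge\omega^{1-2\gamma}$ once $\omega_0$ is large. In Design II we have $\nu\ge2^9$. Thus, in both designs,

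$$\nu\ge16,\qquad\nu\ge4\tau,\qquad\log\nu,\ \log\tau=\Theta(\log2\omega).\tag{4}$$

Let $R$ be the least integer with $\nu^{R/2}>3(n+\log k)$, and let $J=j(R)$. Since $r_*\ge1/2$, we have $R=O(r_*)$.

**Labels.** The following choices are uniform and independent.

- For each *order* $r\in[R]$ and each $t\in[\lambda^r]$, object $o_i$ receives a tuple $w_i^{r,t}\in[n]^{cr}$. Its set of entries is a *service choice of order $r$* for $o_i$.
- Each packet receives an *address* $z^J\in[n]^{\sigma_J}$ and *selectors* $u^j\in[16]^{\sigma_{j-1}}$ for $1\le j\le J$.
- For each pair $(r,t)$, each packet receives a *pattern* $P^{r,t}$. This is a subset of size $cr$ of the positions $[\sigma_{j(r)}+cr]$.

The selectors define shorter addresses. Cut $z^j$ into consecutive groups of 16 entries, and use $u^j$ to pick one entry from each group. The result is $z^{j-1}$.

The patterns define *merged tuples*. For a packet of $o_i$, write $w_i^{r,t}$ in the positions $P^{r,t}$. Write the packet's address $z^{j(r)}$ in the remaining positions, preserving order.

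**Layers.** A layer has a length $s$, a threshold $\kappa$ and a miss rate $\mu$. It assigns to each packet a tuple in $[n]^s$ and a *mark*. Packets with the same tuple form a block. For every $z\in[n]^s$, we apply Lemma 2 to the block of $z$ with

$$m=\big\lfloor(1+\gamma)^2\mu\,kN/n^s\big\rfloor.$$

The allocation consists of the following layers.

- *Address layer $j$*, for $0\le j\le J$. The tuple is $z^j$ and the mark is $u^j$, with a single trivial mark when $j=0$. The threshold is $\kappa_j$. The miss rate is $\mu_0=1$ for $j=0$, and $\mu_j=\exp(-4^{j-1}B^2/(8A))$ for $j\ge1$.
- *Exchange layer $(r,t)$*, for $r\in[R]$ and $t\in[\lambda^r]$. The tuple is the merged tuple and the mark is $P^{r,t}$. The threshold is $cr$. The miss rate is
$$\delta_r=\Pr\{|P\setminus P'|<\kappa_{j(r)}\},$$
where $P$ is a fixed pattern and $P'$ is a uniform one.

Every tuple of a layer stores the same amount, so the allocation is balanced. We call the labels *even* if, in each layer, every pair of a tuple and a mark is carried by at most $(1+\gamma)^2$ times the average number of packets per pair.

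**Lemma 3.** If the labels are even, then every service choice of $o_i$ is a recovery set for $o_i$.

The reason is that a service choice covers much of the address of almost every packet in the relevant exchange block. It decodes those packets from the address layers. The few stored parities then reveal the rest.

**Lemma 4.** If (3) holds with $C$ large enough, then the overhead is at most $\omega$, and the labels are even with probability at least $3/4$.

### C. Routing the Demand

For a node set $F$, let $\mathcal B(r,F)$ be the set of objects all of whose choices of order $r$ meet $F$. Put $\theta_r=\nu^r/4$. By (4) and the definition of $R$,

$$\theta_r\ge r\nu^{r/2},\qquad\theta_R>3R(n+\log k).\tag{5}$$

**Lemma 5.** Suppose that (3) holds with $C$ large enough. With probability at least $3/4$ over the labels, the following hold for all $r\in[R]$ and all $F$ with $|F|\le\phi n$.

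(i) If $\log k\le3\theta_r$, then $|\mathcal B(r,F)|<3nr/\theta_r$.

(ii) If $\log k>3\theta_r$, then $|\mathcal B(r,F)|\le ke^{-\theta_r}$.

By (5), statement (i) makes $\mathcal B(R,F)$ empty. We may therefore define $r(i,F)\le R$ as the least order at which $o_i$ has a choice disjoint from $F$.

Give each node capacity $\Lambda$, and call it *saturated* when its load equals $\Lambda$. The demand may arrive in finitely many portions, in any order. The *greedy rule* places a portion on a choice of least order that contains no saturated node. If a node of that choice saturates, the rule is applied again to the remainder.

**Lemma 6.** Suppose that $c\sum_i\rho_i\,r(i,F)\le W$ for every $F$ with $|F|\le\phi n$. Then the greedy rule serves all demand whenever $\Lambda\ge W/(\phi n)$. In particular, $\mathcal I\le W/(\phi n)$.

The rule uses no knowledge of the profile or the ranking. Thus the bounds of Theorem 3 also hold when the demand is assigned sequentially and irrevocably.

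## V. Interpreting Load Balancing Performance with Entropy

In this section the assumptions of Theorem 3 are in force, and at most $n$ of the $k$ objects are in demand. Let $H(p)$ be the Shannon entropy of $p$. Since $x\log(1/x)\le1/e$,

$$\log n-H(p)\le G(p)\le\log n-H(p)+1/e.$$

The optimal imbalance is therefore governed by the entropy deficit of the demand.

Replication behaves very differently. At least half of the objects have at most $2\omega$ copies, so $\mathbb E\mathcal I\ge n\max_ip_i/(4\omega)$. The table compares the two for fixed $\omega>1$. In the Zipf rows, $p_i\propto i^{-a}$ for $i\le n$, with $a$ fixed.

| Demand on $n$ objects | Replication | Optimal code |
|---|---|---|
| Uniform on the simplex | $\Omega(\log n)$ | $\Theta(1)$ |
| Zipf, $0<a<1$ | $\Omega(n^a)$ | $\Theta(1)$ |
| Zipf, $a=1$ | $\Omega(n/\log n)$ | $\Theta(\log n)$ |
| Zipf, $a>1$ | $\Omega(n)$ | $\Theta(\log n)$ |

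The first row uses $\mathbb EG\le n\sum_i\mathbb Ep_i^2<2$. The other rows follow by direct summation. One allocation achieves the whole last column.

Finally, suppose that the $n$ demands are independent copies of $X\ge0$, with $0<\mathbb EX<\infty$. By the strong law of large numbers, $G$ converges almost surely to $\mathbb E[Y\log^+Y]$, where $Y=X/\mathbb EX$. Hence, at any fixed overhead above 1, the optimal imbalance stays bounded if and only if $\mathbb E[X\log^+X]<\infty$.

## VI. Conclusions

For systems with sufficiently many long objects and $1+\epsilon\le\omega\le n$, we determined the order of the optimal load imbalance for every popularity profile. We also obtained sharp asymptotics as the overhead grows. A single allocation attains these bounds under greedy routing.

Three problems remain open. We do not know the leading constant at a fixed overhead. We do not know whether Theorem 1 is attainable for all profiles when $k=n$, which is the case emphasized in [1]. Finally, our nodes may combine many stored symbols to form one reply, and the tradeoff may change if those local reads are charged.

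## VII. Appendix

### A. Proof of Lemma 1

Suppose that a node set $U$ is a recovery set for $D(U)$ objects. Those objects take all possible joint values, so

$$D(U)\log|\mathcal X|\le\sum_{v\in U}\log|\mathcal Y_v|.$$

Put $\alpha=\omega/\eta$, and include each node in $U$ independently with probability $1/\alpha$. Then $\mathbb ED(U)\le\eta k$. Hence at least $(1-2\eta)k$ objects are recovered by $U$ with probability at most $1/2$.

Fix such an object. Take a maximal family of disjoint recovery sets of size at most $h$, and let $d$ be its cardinality. Then

$$\tfrac12\le(1-\alpha^{-h})^d\le e^{-d\alpha^{-h}},$$

so $d\le\alpha^h$. By maximality, the union of the family meets every recovery set of size at most $h$. This union has at most $h\alpha^h\le\frac12(2\alpha)^h$ nodes. ∎

### B. Proof of Theorem 1

Apply Lemma 1 with $\eta=\epsilon^2/4$, and put $b=2\omega/\eta^2=32\omega/\epsilon^4$. Fix a ranking and an optimal split of the demand.

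Consider a rigid object with demand $\rho$. The total load that it creates is

$$\sum_{h\ge0}(\text{its demand placed on sets of size greater than }h).$$

The term $h=0$ equals $\rho$. For $1\le h<\ell_b(\rho)$ we have $\rho>b^h$. Every node has load at most $\mathcal I$, so the demand placed on sets of size at most $h$ is at most

$$\tfrac12\mathcal I(2\omega/\eta)^h\le\tfrac12\mathcal I\rho\eta^h.$$

Summing over $h$, the object creates load at least $\rho\,\ell_b(\rho)-\eta\rho\mathcal I$. The total load is at most $n\mathcal I$, and the total demand is $n$. Therefore

$$(1+\eta)\mathcal I\ge\Phi_b(p)-Z,\qquad Z=\sum_{i:\ o_{\pi(i)}\text{ not rigid}}p_i\,\ell_b(np_i).$$

Under a uniform ranking, $\mathbb EZ\le2\eta\Phi_b(p)$. By Markov's inequality, $Z\le\epsilon\Phi_b(p)/2$ with probability at least $1-\epsilon$. Finally, $(1-\epsilon/2)/(1+\eta)\ge1-\epsilon$. ∎

### C. Proof of Theorem 2

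Put $q=\log_nk$, so that $8\le q\le n$. Let $h\ge0$ be the largest integer with $s:=(8\omega)^h\le\sqrt q$.

Apply Lemma 1 with $\eta=1/4$. At least $k/2$ objects each have a set of at most $s/2$ nodes that meets all their recovery sets of size at most $h$. For $h=0$ we use the empty set.

There are at most $(n+1)^{s/2}\le n^{\sqrt q}$ such node sets. Since $q/2-\sqrt q\ge1$, one of them is shared by at least $k/(2n^{\sqrt q})\ge\sqrt k$ objects. Choose a ranking that places all demand on these objects.

Recovery sets of size at most $h$ can then carry demand at most $s\mathcal I/2$. Hence

$$n\mathcal I\ge(h+1)(n-s\mathcal I/2).$$

Since $(h+1)s\le s^2\le n$, this gives $\mathcal I\ge\frac23(h+1)\ge\frac13\log_{8\omega}q$. ∎

### D. Proof of Lemma 2

Multiply the block by an $m$-row Vandermonde matrix with distinct evaluation points. Any $m$ or fewer columns are linearly independent. The resulting $m$ parities therefore determine any $m$ or fewer missing packets, once the other packets are known.

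Split the parities into $\lceil m/\kappa\rceil$ groups of size $\kappa$, padding with zeros. Encode each group with an $[s,\kappa]$ Reed–Solomon code, and store one code symbol at each position of $z$. Any $\kappa$ positions determine all the parities. ∎

### E. Proof of Lemma 3

We first prove the following claim by induction on $j$.

*If a node set $U$ contains the entries of $z\in[n]^{\sigma_j}$ at $\kappa_j$ or more positions, then $U$ determines every packet whose address $z^j$ equals $z$.*

For $j=0$, evenness shows that the block has at most $m$ packets, so Lemma 2 applies.

Let $j\ge1$, and let $K$ be a set of $\kappa_j$ positions of $z$ whose entries lie in $U$. The number of positions of $K$ picked by a uniform selector is a sum of independent indicators. Its mean is

$$\kappa_j/16=\kappa_{j-1}+B8^{j-1}/2\le A16^{j-1}.$$

By (2), the fraction of selectors that pick fewer than $\kappa_{j-1}$ positions of $K$ is at most

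$$\exp\Big(-\frac{B^264^{j-1}}{8A16^{j-1}}\Big)=\mu_j.$$

By evenness, at most $m$ packets of the block have such a selector. The induction hypothesis shows that $U$ determines all the other packets of the block. Since $U$ also covers $\kappa_j$ positions of $z$, Lemma 2 gives the whole block. This proves the claim.

Now let $U$ be the set of entries of $w_i^{r,t}$, and put $j=j(r)$. Take any packet of $o_i$. Let $z$ be its merged tuple and $P$ its pattern in layer $(r,t)$. Then $U$ is the set of entries of $z$ at the positions $P$.

Consider a packet in the same block with pattern $P'$. Its address $z^j$ is the restriction of $z$ to the complement of $P'$. Thus $U$ covers at least $|P\setminus P'|$ positions of that address. By the claim, $U$ determines the packet whenever $|P\setminus P'|\ge\kappa_j$.

By evenness and the definition of $\delta_r$, at most $m$ packets of the block remain. Since $U$ covers $cr$ positions of $z$, Lemma 2 recovers them too. Hence $U$ determines every packet of $o_i$. ∎

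### F. Proof of Lemma 4

*Sizes.* In both designs $J\le R$, so the number $Q$ of layers is at most $(4\lambda)^R$. The largest tuple length $s_{\max}$ is $O(\omega R)$. A layer has at most $(16n)^{s_{\max}}$ pairs of a tuple and a mark.

We have $R=O(r_*)$ and $\log\lambda=O(\log n)$. Hence (3), with $C$ large, gives

$$Qn^{cR}\le\sqrt k,\qquad Q(16n)^{s_{\max}}\le\sqrt{kN}.\tag{6}$$

It also gives $k\ge n^{C/2}$, so $k$ is as large as we need. The field size condition in Lemma 2 follows from (6) and $|\mathbb F|\ge kN$.

*Evenness.* By (2) and (6), except with probability $\sqrt k\,e^{-\gamma^2\sqrt k/3}$, the following holds. For all $r$, $t$ and $w\in[n]^{cr}$, at most $(1+\gamma)k/n^{cr}$ objects have $w_i^{r,t}=w$.

Condition on object labels with this property. The packet labels are still independent. In an address layer, each packet carries a uniform pair. In an exchange layer, a pair $(z,P)$ can be carried only by packets whose object tuple equals the restriction of $z$ to $P$. Each such packet carries it with probability

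$$n^{-\sigma_{j(r)}}\binom{\sigma_{j(r)}+cr}{cr}^{-1}.$$

In both cases, the expected count of a pair is at most $1+\gamma$ times the average per pair. By (2) and (6), evenness then fails with probability at most $\sqrt{kN}\,e^{-\gamma^2\sqrt{kN}/3}$. For large $C$, the two failure probabilities sum to at most $1/4$.

*Storage.* A layer stores

$$sn^s\lceil m/\kappa\rceil\le(1+\gamma)^2kN\mu s/\kappa+sn^s$$

symbols. By (6), the overhead is at most $(1+\gamma)^2S+(kN)^{-1/2}$, where

$$S=\sum_{j=0}^J\frac{\sigma_j}{\kappa_j}\mu_j+\sum_{r=1}^R\lambda^r\delta_r\,\frac{\sigma_{j(r)}+cr}{cr}.$$

*Design I.* Here $16^j\le\kappa_j<2\cdot16^j$. Also

$$\sum_{j\ge1}\mu_j=\sum_{j\ge1}e^{-4^{j-1}/16}<3.$$

The first sum in $S$ is therefore at most $4\sigma$.

Let $j=j(r)$. Its definition gives $\gamma\sigma r/32\le\sigma_j\le2\sigma r$. The event $|P\setminus P'|<\kappa_j$ requires $P'$ to contain at least $g=r-\kappa_j+1\ge(1-\gamma)r$ positions of $P$. Take $\omega_0$ large enough that $\gamma\sigma\ge32$. A union bound gives

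$$\delta_r\le\binom rg\Big(\frac r{\sigma_j}\Big)^g\le2^r\Big(\frac{32}{\gamma\sigma}\Big)^{(1-\gamma)r}\le\Big(\frac{64}{\gamma\sigma^{1-\gamma}}\Big)^r.$$

Thus $\lambda^r\delta_r\le4^{-r}$, and the second sum in $S$ is at most $(2\sigma+1)/3\le\sigma$. Since $\gamma\le1/8$, the overhead is at most $5(9/8)^2\sigma+1\le8\sigma\le\omega$.

*Design II.* Here $\sigma_j/\kappa_j\le(M+1)/(M-1)$ and $\mu_j=e^{-4^{j-1}B/(8M)}$ for $j\ge1$.

Let $j=j(r)$, so that $r\le16^j<16r$ and $\sigma_j\le16\sigma r\le cr$. The complements of $P$ and $P'$ both have size $\sigma_j$. If $|P\setminus P'|<\kappa_j$, these complements share at least $g=B16^j$ positions, because $\sigma_j-\kappa_j\ge g$. Hence

$$\delta_r\le\binom{\sigma_j}{g}\Big(\frac{\sigma_j}{cr}\Big)^g\le\Big(\frac{16e(M+1)\sigma}{c}\Big)^g\le2^{-Br}.$$

It follows that

$$S\le\frac{M+1}{M-1}\Big(1+\sum_{j\ge1}e^{-4^{j-1}B/(8M)}\Big)+2\sum_{r\ge1}2^{(10-B)r}.$$

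Choose $M$, and then $B$, so that $S\le1+\gamma$. For large $C$, the overhead is at most

$$(1+\epsilon/4)^3+(kN)^{-1/2}\le1+\epsilon\le\omega.\qquad∎$$

### G. Proof of Lemma 5

Fix $r$ and $F$, and write $\theta=\theta_r$. A uniform tuple of length $cr$ avoids $F$ with probability at least $(1-\phi)^{cr}$. Hence each object belongs to $\mathcal B(r,F)$ with probability at most $e^{-\nu^r}=e^{-4\theta}$, independently of the others. For every positive integer $s$,

$$\Pr\{|\mathcal B(r,F)|\ge s\}\le\binom kse^{-4\theta s}.$$

In case (i), take $s=\lceil3nr/\theta\rceil$. The bound is at most $(ke^{-4\theta})^s\le e^{-\theta s}\le e^{-3nr}$.

In case (ii), take $s=\lceil ke^{-\theta}\rceil$. Then $s\ge k^{2/3}\ge2n$, and $\theta\ge r$ by (5). The bound is at most

$$(eke^{-4\theta}/s)^s\le e^{(1-3\theta)s}\le e^{-3nr}.$$

The total failure probability is at most

$$\sum_{r\ge1}2^ne^{-3nr}\le e^{-n}<\tfrac14.\tag{7}$$

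∎

### H. Proof of Lemma 6

Each step either finishes a portion or saturates a new node, so the process is finite. While at most $\phi n$ nodes are saturated, every object has an available choice.

Suppose that some step is the first to leave more than $\phi n$ nodes saturated. Let $F$ be the saturated set just before that step. All earlier saturated sets are contained in $F$. Thus all demand for $o_i$ placed so far, including in this step, has used choices with at most $c\,r(i,F)$ nodes.

The total load is therefore at most $W$. But more than $\phi n$ nodes have load $\Lambda$, so the total load exceeds $\phi n\Lambda\ge W$. This is a contradiction. ∎

### I. Proof of Theorem 3

Fix labels that are even and satisfy Lemma 5. Such labels exist by Lemmas 4 and 5, and they do not depend on the profile. By Lemmas 3 and 4, they define a balanced linear allocation with overhead at most $\omega$, in which every service choice is a recovery set.

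Fix $p$. For $r\in[R]$ and $|F|\le\phi n$, let $D(r,F)$ be the total demand of the objects in $\mathcal B(r,F)$ whose demand is at most $\tau^r$. We show that, with probability at least $1-e^{-n}$,

$$D(r,F)\le4nr\tau^r/\theta_r=16nr(\tau/\nu)^r\quad\text{for all }r,F.\tag{8}$$

In case (i) of Lemma 5, this inequality holds for every ranking.

Consider case (ii), and write $\theta=\theta_r$ and $\beta=|\mathcal B(r,F)|/k\le e^{-\theta}$. Put $a_i=np_i/\tau^r$ if $np_i\le\tau^r$, and $a_i=0$ otherwise. Then $a_i\in[0,1]$ and $\sum_ia_i\le n$.

Let $\xi_i$ indicate that $o_{\pi(i)}\in\mathcal B(r,F)$, so that $D(r,F)=\tau^r\sum_ia_i\xi_i$. Sampling without replacement gives $\mathbb E\prod_{i\in T}\xi_i\le\beta^{|T|}$ for every $T\subseteq[k]$. Expanding the product, and using $e^{\theta a_i}-1\le a_ie^\theta$, we obtain

$$\mathbb E\,e^{\theta\sum_ia_i\xi_i}=\mathbb E\prod_i\big(1+(e^{\theta a_i}-1)\xi_i\big)\le\prod_i\big(1+\beta a_ie^\theta\big)\le e^n.$$

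By Markov's inequality, (8) fails for this pair $(r,F)$ with probability at most $e^{n-4nr}\le e^{-3nr}$. The union bound (7) proves (8).

An object belongs to $\mathcal B(r,F)$ for every $r<r(i,F)$. Therefore

$$r(i,F)\le\ell_\tau(\rho_i)+\#\{r:\ \ell_\tau(\rho_i)\le r\le R,\ o_i\in\mathcal B(r,F)\}.\tag{9}$$

Multiply by $\rho_i$ and sum over $i$. We have $\sum_rrx^r\le2x$ for $0\le x\le1/4$, so (4) and (8) give

$$\sum_i\rho_i\,r(i,F)\le n\Phi_\tau(p)+\sum_rD(r,F)\le n\big(\Phi_\tau(p)+32\tau/\nu\big).$$

By Lemma 6, with probability at least $1-e^{-n}$,

$$\mathcal I\le\frac c\phi\big(\Phi_\tau(p)+32\tau/\nu\big).\tag{10}$$

*Part (a).* The ratio $c/\phi$ depends only on $\epsilon$. By (1) and (4), $\Phi_\tau=O(\Phi_{2\omega})$. Hence (10) gives (a).

*Part (b).* Take $C\ge\omega_0$, so that Design I applies. For large $\omega_0$ we have $32\tau/\nu\le32\omega^{-2\gamma}\le\gamma$. Since $\Phi_\tau\ge1$, (10) gives

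$$\mathcal I\le\frac{1+\gamma}{1-\gamma}\,\Phi_\tau(p)\le(1+\epsilon)\,\Phi_{\omega^{1-\epsilon}}(p).$$

*Part (c).* Let $r_0$ be the least positive integer with $3\theta_{r_0}\ge\log k$. For $r\ge r_0$, inequality (8) holds for every ranking. Replace $\ell_\tau(\rho_i)$ by $\max\{\ell_\tau(\rho_i),r_0\}$ in (9). The same calculation gives, for every ranking,

$$\mathcal I\le\frac c\phi\big(\Phi_\tau(p)+r_0+32\tau/\nu\big).$$

By (4), $r_0=O(1+\log_{2\omega}\log k)$. By (3), $\log_nk\ge\log n/\log2\omega$, and hence $\log k\le(\log_nk)^2\log2\omega$. Thus $r_0=O(1+\log_{2\omega}\log_nk)$, which proves (c). ∎

### J. Proof of Corollary 1

Since $\mathcal I\le n$, the exceptional rankings in Theorem 3 add at most $ne^{-n}$ to $\mathbb E\mathcal I$.

Theorem 1, applied with parameter $1/2$, gives $\mathbb E\mathcal I\ge\frac14\Phi_{512\omega}(p)$ for every allocation. Together with (1) and Theorem 3(a), this proves part 1.

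For part 2, take $C$ so large that $n\ge\omega\ge C$ implies $32/\epsilon^4\le\omega^\epsilon$ and $ne^{-n}\le\epsilon$. Theorem 1 gives the lower bound $(1-\epsilon)^2\Phi_{\omega^{1+\epsilon}}(p)$. Theorem 3(b) gives the upper bound.

For part 3, take $C\ge16$, so that $k\ge n^8$. The lower bound follows from Theorem 2 and $\mathcal I^*_{\max}\ge\mathcal I^*_{\rm av}$. The upper bound follows from Theorem 3(c) and (1). ∎
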